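# A Single Construction for Stratified Counterpossible Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the logics $\mathbf{SCP}$ and $\mathbf{SCP1}$ of Huang and Wen are sound and strongly complete for local consequence, have the finite model property, and are decidable. The original proof builds a canonical model, a generated submodel and two filtrations. We use one construction and one truth lemma. The selection function is defined by recursion together with truth, so the constraints of $\mathbf{SCP}$ hold by definition. Applied to the whole language, the construction yields strong completeness. Applied to a finite set of formulas, it yields finite countermodels and a decision procedure.

## 1 Introduction

A counterpossible is a counterfactual whose antecedent could not be true. The semantics of Stalnaker [11] and Lewis [8] makes every such conditional true, and so cannot separate the following two.

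1. If 9 were prime, it would have exactly two positive divisors.
2. If 9 were prime, Paris would be in Peru.

Non-vacuists separate them by admitting impossible worlds. Nolan [9] developed this approach, and Berto, French, Priest and Ripley [1] defended it against Williamson's objections. Weiss [12] gave sound and complete tableaux for several conditional logics with impossible worlds. French, Girard and Ripley [5] compared classical systems that combine counterpossibles with modal operators.

Huang and Wen [6] distinguished metaphysical from logical impossibility in two systems, $\mathbf{SCP}$ and $\mathbf{SCP1}$. Their main result is that both are sound and strongly complete, have the finite model property, and are decidable. Their proof, the only one known to us, takes four model constructions and eleven lemmas about them. Each construction needs its own induction on formulas and its own verification of the semantic constraints.

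This paper proves the same result with one construction and four lemmas, only one of which is proved by induction. In either system, a non-theorem with $n$ subformulas gets a countermodel with at most $2^{5n}+1$ worlds. No result of [6] is assumed. We rely only on Lindenbaum's lemma and the Boolean properties of maximal consistent sets.

## 2 Methodological Motivation

Three choices account for the simplification.

**Worlds are sets of formulas from a fixed set $\Sigma$.** The argument does not depend on whether $\Sigma$ is finite. Finite models therefore need no quotient, no well-definedness lemma and no filtration lemma.

**The constraints are part of the definition.** Metaphysically related worlds are required to agree on both kinds of necessity, which nests the two relations. For every antecedent, in $\Sigma$ or not, the selection function chooses among the worlds that the constraints allow. Thus even an arbitrary choice of normal worlds produces an $\mathbf{SCP}$ model, and a decision procedure can try all choices.

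**The truth lemma does not fix the family of maximal consistent sets.** It holds for every family that contains the necessary witnesses. Passing to $\mathbf{SCP1}$ only changes the family.

The ingredients have earlier sources. Reading $\varphi>\psi$ as a necessity indexed by $\varphi$ goes back to Chellas [3], and filtrations for conditional logics appear in Segerberg [10]. Canonical models over finite sets of formulas are familiar from Kozen and Parikh [7] and from epistemic logic [4]. Agreement on boxed formulas is the usual relation for $\mathbf{S5}$, and the world where everything holds is Stalnaker's absurd world [11].

From [6] we keep arbitrary sets of formulas as impossible worlds, the witnesses for false conditionals, and the restriction to one logical cluster for $\mathbf{SCP1}$. Our selection function merges the two three-case clauses of their second filtration. One of those clauses tests membership and serves antecedents in the closure set, while the other tests truth and serves the rest.

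## 3 Stratified Counterpossible Logic (SCP)

The language, semantics and axioms are those of [6].

**Definition 3.1 (Formal Language).** Over a countable set of atoms $p$, the language $\mathscr L$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid\Box_M\varphi\mid\Box_L\varphi\mid(\varphi>\varphi).$$
The index $i$ ranges over $\{M,L\}$, and $\Diamond_i$ abbreviates $\neg\Box_i\neg$. The other Boolean connectives are defined as usual.

### 3.1 Semantics

**Definition 3.2 (Structures and Truth).** A *structure* is a tuple $(W,N,R_M,R_L,f,V)$, where:

- $W$ is a non-empty set, and $N\subseteq W$ is the set of *normal* worlds;
- $R_M$ and $R_L$ are equivalence relations on $N$;
- $f:N\times\mathscr L\to\mathcal P(W)$ and $V:\mathscr L\to\mathcal P(W)$.

Write $[\varphi]=\{x\in W\mid x\Vdash\varphi\}$. At $x\notin N$, every formula $\varphi$ is evaluated directly: $x\Vdash\varphi$ iff $x\in V(\varphi)$. At $x\in N$, this clause applies to atoms only, $\neg$ and $\to$ are classical, and
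$$x\Vdash\Box_i\varphi\iff R_i(x)\subseteq[\varphi],\qquad x\Vdash\varphi>\psi\iff f(x,\varphi)\subseteq[\psi].$$

**Definition 3.3 (Semantic Constraints).** An $\mathbf{SCP}$ *model* is a structure such that, for all $x\in N$ and $\varphi\in\mathscr L$:

- (modal) $R_M(x)\subseteq R_L(x)$;
- (id) $f(x,\varphi)\subseteq[\varphi]$;
- (soc-m) if $x\Vdash\Diamond_M\varphi$, then $f(x,\varphi)\subseteq R_M(x)$;
- (sic) if $x\Vdash\Diamond_L\varphi$, then $f(x,\varphi)\subseteq N$.

We write $\Gamma\vDash_{\mathbf{SCP}}\varphi$ if, in every $\mathbf{SCP}$ model, $\varphi$ holds at every normal world where all of $\Gamma$ holds.

### 3.2 Axiomatic system

The axioms of $\mathbf{SCP}$ are all instances of propositional tautologies and of the following schemes.

$$\begin{array}{ll@{\qquad}ll}
(\mathrm K)&\Box_i(\varphi\to\psi)\to(\Box_i\varphi\to\Box_i\psi)&(\mathrm{MODAL})&\Box_L\varphi\to\Box_M\varphi\\
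(\mathrm T)&\Box_i\varphi\to\varphi&(\mathrm{ID})&\varphi>\varphi\\
(4)&\Box_i\varphi\to\Box_i\Box_i\varphi&(\text{SOC-M})&\Diamond_M\varphi\land\Box_M\psi\to(\varphi>\psi)\\
(5)&\Diamond_i\varphi\to\Box_i\Diamond_i\varphi&&
\end{array}$$

The rules are modus ponens, necessitation (RN) for each $\Box_i$, and
$$\frac{\chi_1\land\dots\land\chi_n\to\chi}{\Diamond_L\varphi\to\big((\varphi>\chi_1)\land\dots\land(\varphi>\chi_n)\to(\varphi>\chi)\big)}\quad(\mathrm{SIC}).$$

Derivability from assumptions is local, to match $\vDash$. That is, $\Gamma\vdash\varphi$ means that $\gamma_1\land\dots\land\gamma_n\to\varphi$ is a theorem for some $\gamma_1,\dots,\gamma_n\in\Gamma$ with $n\ge0$.

### 3.3 Soundness and completeness

**Theorem 3.4 (Soundness of SCP).** If $\Gamma\vdash_{\mathbf{SCP}}\alpha$, then $\Gamma\vDash_{\mathbf{SCP}}\alpha$.

*Proof.* Fix an $\mathbf{SCP}$ model. It suffices that the axioms hold throughout $N$ and that the rules preserve this property. For the propositional and $\mathbf{S5}$ principles, this is because normal worlds are classical and each $R_i$ is an equivalence relation on $N$. The axioms (MODAL), (ID) and (SOC-M) follow at once from the constraints of the same names.

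For (SIC), let the premise hold throughout $N$, and let $x\in N$ satisfy $\Diamond_L\varphi$ and every $\varphi>\chi_k$. Each world in $f(x,\varphi)$ satisfies every $\chi_k$ and is normal by (sic). It therefore satisfies $\chi$. ∎

For a set $x$ of formulas, put
$$x/\Box_i=\{\psi\mid\Box_i\psi\in x\},\qquad x/\varphi=\{\psi\mid(\varphi>\psi)\in x\}.$$

**Definition 3.5 (The Construction).** Let $\Sigma\subseteq\mathscr L$, and let $N\subseteq\mathcal P(\Sigma)$ with $\mathscr L\notin N$. The structure $\mathfrak M(\Sigma,N)$ has $N$ as its set of normal worlds, and:

- $W=\mathcal P(\Sigma)\cup\{\mathscr L\}$ and $V(\varphi)=\{x\in W\mid\varphi\in x\}$;
- for $x,y\in N$, $xR_iy$ iff $x/\Box_i=y/\Box_i$ and $x/\Box_L=y/\Box_L$;
- $f(x,\varphi)=\{y\in D(x,\varphi)\cap[\varphi]\mid x/\varphi\subseteq y\}$, where
$$D(x,\varphi)=\begin{cases}R_M(x)&\text{if }R_M(x)\text{ meets }[\varphi],\\ N&\text{if }R_L(x)\text{ meets }[\varphi]\text{ but }R_M(x)\text{ does not},\\ W&\text{otherwise.}\end{cases}$$

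The definition is not circular. The only truth set needed for $f(\cdot,\varphi)$ is $[\varphi]$, so the truth set of $\varphi>\psi$ is determined by $[\varphi]$ and $[\psi]$. Truth and $f$ are thus defined together by recursion on formulas. Both $R_i$ are equivalence relations, and $R_M\subseteq R_L$. Note also that $R_i(x)$ meets $[\varphi]$ iff $x\Vdash\Diamond_i\varphi$.

In Definition 3.6 and the two lemmas after it, $\vdash$ refers to $\mathbf{SCP}$ or to any extension of it by further axioms. An *MCS* is a maximal consistent set of that system. An MCS is closed under $\vdash$, and membership in it obeys the truth tables of $\neg$ and $\to$. Lindenbaum's lemma says that if $\Gamma\nvdash\psi$, then some MCS includes $\Gamma$ and omits $\psi$ [2, Section 4.2].

**Definition 3.6 (Closed Sets and Full Families).**

- A set $\Sigma\subseteq\mathscr L$ is *closed* if it is closed under subformulas and contains $\Box_M\neg\varphi$, $\Box_L\neg\varphi$ and $\varphi>\neg\varphi$ whenever it contains a conditional with antecedent $\varphi$.
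- The *requirements* of an MCS $w$ are the sets $w/\Box_M$ and $w/\Box_L$, and the sets $w/\varphi$ with $\Diamond_L\varphi\in w$.
- A family $X$ of MCSs is *full* if every MCS that includes a requirement of some $w\in X$ belongs to $X$. We write $X_\Sigma=\{w\cap\Sigma\mid w\in X\}$.

**Lemma 3.7.** Let $w$ be an MCS.

1. If $A$ is a requirement of $w$ and $\psi\notin A$, then some MCS includes $A$ and omits $\psi$.
2. If an MCS $u$ includes $w/\Box_i$, then $u/\Box_i=w/\Box_i$ and $u/\Box_L=w/\Box_L$.

*Proof.* 1. The set $A$ is non-empty, by (RN) or (ID). If $\chi_1,\dots,\chi_n\in A$ with $n\geq1$ and $\vdash\chi_1\land\dots\land\chi_n\to\chi$, then $\chi\in A$. This follows from (K) and (RN) when $A=w/\Box_i$, and from (SIC) when $A=w/\varphi$. Hence $A\nvdash\psi$, and Lindenbaum's lemma applies.

2. Let $\theta$ be whichever of $\Box_i\chi$ and $\neg\Box_i\chi$ lies in $w$. By (4) or (5), $\Box_i\theta\in w$, so $\theta\in u$. Thus $u/\Box_i=w/\Box_i$. By (MODAL), $u$ includes $w/\Box_L$ for either value of $i$, so the same argument applies to $\Box_L$. ∎

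**Lemma 3.8 (Truth Lemma).** Let $\Sigma$ be closed and $X$ full. In $\mathfrak M(\Sigma,X_\Sigma)$, for all $\chi\in\Sigma$ and $x\in W$,
$$x\Vdash\chi\iff\chi\in x.$$

*Proof.* We use induction on the number of symbols in $\chi$, counting parentheses. For non-normal $x$, the claim is the definition of $V$. So let $x=w\cap\Sigma$ with $w\in X$. The atomic case is again the definition of $V$, and the Boolean cases hold because $w$ is an MCS. Lemma 3.7(2) gives
$$u\in X\text{ and }w/\Box_i\subseteq u\quad\Longrightarrow\quad u\cap\Sigma\in R_i(x).\tag{$*$}$$

*Case $\chi=\Box_i\psi$.*

($\Leftarrow$) If $\chi\in x$, then every $y\in R_i(x)$ contains $\Box_i\psi$, and hence contains $\psi$ by (T). By IH, $x\Vdash\chi$.

($\Rightarrow$) If $\chi\notin x$, then Lemma 3.7(1) and fullness give $u\in X$ that includes $w/\Box_i$ and omits $\psi$. By $(*)$ and IH, $u\cap\Sigma$ is a world in $R_i(x)$ where $\psi$ fails.

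*Case $\chi=(\varphi>\psi)$.*

($\Leftarrow$) If $\chi\in x$, then $\psi\in x/\varphi$, so every $y\in f(x,\varphi)$ contains $\psi$. By IH, $x\Vdash\chi$.

($\Rightarrow$) Suppose $\chi\notin x$, so that $\psi\notin w/\varphi$. The formulas $\Box_i\neg\varphi$ belong to $\Sigma$ and are shorter than $\chi$. By IH, $x\Vdash\Diamond_i\varphi$ iff $\Diamond_i\varphi\in w$. We find a set $u$ with
$$w/\varphi\subseteq u,\qquad\psi\notin u,\qquad u\cap\Sigma\in D(x,\varphi).$$

- If $\Diamond_L\varphi\notin w$, then $D(x,\varphi)=W$, and we take $u=w/\varphi$.
- If $\Diamond_L\varphi\in w$, then Lemma 3.7(1) and fullness give $u\in X$ with the first two properties. As $u\cap\Sigma$ is normal, the third needs checking only when $\Diamond_M\varphi\in w$. In that case (SOC-M) gives $w/\Box_M\subseteq w/\varphi\subseteq u$, and $(*)$ applies.

Put $y=u\cap\Sigma$. Then $x/\varphi\subseteq(w/\varphi)\cap\Sigma\subseteq y$, and $\varphi\in y$ by (ID). By IH, $y\Vdash\varphi$ and $y\nVdash\psi$. So $y\in f(x,\varphi)$, and $x\nVdash\chi$. ∎

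The next lemma assumes neither that $\Sigma$ is closed nor that the normal worlds are consistent.

**Lemma 3.9.** Every $\mathfrak M(\Sigma,N)$ is an $\mathbf{SCP}$ model. Moreover, if $f(x,\varphi)=\varnothing$ in it, then $x\Vdash\Diamond_L\varphi$ and $\varphi$ is the antecedent of a conditional in $\Sigma$.

*Proof.* The definition of $R_i$ gives (modal). The inclusion $f(x,\varphi)\subseteq D(x,\varphi)\cap[\varphi]$ gives (id), (soc-m) and (sic).

If $x\nVdash\Diamond_L\varphi$, then $f(x,\varphi)$ contains the world $\mathscr L$. If $x\Vdash\Diamond_L\varphi$, then $D(x,\varphi)$ meets $[\varphi]$ by definition. In that case $f(x,\varphi)$ can be empty only if $x/\varphi\neq\varnothing$, and $x\subseteq\Sigma$. ∎

**Theorem 3.10 (Completeness of SCP).** If $\Gamma\vDash_{\mathbf{SCP}}\alpha$, then $\Gamma\vdash_{\mathbf{SCP}}\alpha$.

*Proof.* Suppose $\Gamma\nvdash\alpha$, and let $w_0$ be an MCS that includes $\Gamma$ and omits $\alpha$. The family $X$ of all MCSs is full, and $\mathscr L$ is closed. By Lemmas 3.8 and 3.9, $\mathfrak M(\mathscr L,X)$ is an $\mathbf{SCP}$ model whose normal world $w_0$ satisfies $\Gamma$ but not $\alpha$. ∎

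### 3.4 Decidability

For a formula $\alpha$ with $n$ subformulas, let
$$\Sigma_\alpha=\{\varphi,\ \neg\varphi,\ \Box_M\neg\varphi,\ \Box_L\neg\varphi,\ \varphi>\neg\varphi\ \mid\ \varphi\text{ is a subformula of }\alpha\}.$$
This set contains $\alpha$, has at most $5n$ members, and is closed under subformulas. The antecedent of any conditional in it is a subformula of $\alpha$, so it is closed.

**Theorem 3.11.** Every non-theorem $\alpha$ of $\mathbf{SCP}$ with $n$ subformulas fails at a normal world of an $\mathbf{SCP}$ model with at most $2^{5n}+1$ worlds. Theoremhood in $\mathbf{SCP}$ is decidable.

*Proof.* Take $w_0$ and $X$ as in Theorem 3.10, with $\Gamma=\varnothing$. By Lemmas 3.8 and 3.9, $\alpha$ fails at $w_0\cap\Sigma_\alpha$ in the model $\mathfrak M(\Sigma_\alpha,X_{\Sigma_\alpha})$, which has the stated size.

Together with soundness and Lemma 3.9, this shows for every formula $\alpha$ that
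$$\vdash_{\mathbf{SCP}}\alpha\iff\text{for every }N\subseteq\mathcal P(\Sigma_\alpha),\ N\subseteq[\alpha]\text{ in }\mathfrak M(\Sigma_\alpha,N).$$
There are finitely many such $N$. For each of them $W$ is finite, and the recursion of Definition 3.5 computes $[\varphi]$ and $f(\cdot,\varphi)$ for any given $\varphi$. The infinite set $\mathscr L$ is no obstacle, since every test of membership or inclusion in it succeeds. So the right-hand side is decidable. ∎

## 4 Non-vacuous Semantics (SCP1)

### 4.1 Semantics

**Definition 4.1 (SCP1 Constraints).** An $\mathbf{SCP1}$ *model* is an $\mathbf{SCP}$ model such that, for all $x\in N$ and $\varphi\in\mathscr L$:

- (rl) $R_L(x)=N$;
- (ne) $f(x,\varphi)\neq\varnothing$.

Consequence over these models is written $\vDash_{\mathbf{SCP1}}$.

### 4.2 Soundness and completeness

The system $\mathbf{SCP1}$ has the axioms and rules of $\mathbf{SCP}$ together with
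$$(\mathrm{NE})\ \ \Diamond_L\varphi\to\neg(\varphi>\neg\varphi),\qquad(\text{SOC-L})\ \ \Diamond_L\varphi\land\Box_L\psi\to(\varphi>\psi).$$
In this section, MCSs are those of $\mathbf{SCP1}$.

**Theorem 4.2 (Soundness of SCP1).** If $\Gamma\vdash_{\mathbf{SCP1}}\alpha$, then $\Gamma\vDash_{\mathbf{SCP1}}\alpha$.

*Proof.* The proof of Theorem 3.4 covers everything but the new axioms. Let a normal world $x$ satisfy $\Diamond_L\varphi$. By (sic) and (rl), $f(x,\varphi)\subseteq N=R_L(x)$, which gives (SOC-L). By (ne) and (id), $f(x,\varphi)$ contains a world satisfying $\varphi$. That world is normal, so $\neg\varphi$ fails there, which gives (NE). ∎

**Lemma 4.3.** Let $w_0$ be an MCS, and let $X$ be the family of MCSs $w$ with $w/\Box_L=w_0/\Box_L$. Then $X$ is full, and $\mathfrak M(\Sigma,X_\Sigma)$ is an $\mathbf{SCP1}$ model for every closed $\Sigma$.

*Proof.* By (MODAL) and (SOC-L), every requirement of an MCS $w$ includes $w/\Box_L$. So $X$ is full by Lemma 3.7(2). By Lemma 3.9, two constraints remain.

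(rl): All members of $X_\Sigma$ contain the same formulas of the form $\Box_L\psi$.

(ne): Suppose $f(x,\varphi)=\varnothing$, where $x=w\cap\Sigma$ and $w\in X$. Then $x\Vdash\varphi>\neg\varphi$. By Lemma 3.9, $x\Vdash\Diamond_L\varphi$, and the closed set $\Sigma$ contains $\Box_L\neg\varphi$ and $\varphi>\neg\varphi$. The Truth Lemma puts both $\Diamond_L\varphi$ and $\varphi>\neg\varphi$ in $w$, contradicting (NE). ∎

**Theorem 4.4 (Completeness of SCP1).** If $\Gamma\vDash_{\mathbf{SCP1}}\alpha$, then $\Gamma\vdash_{\mathbf{SCP1}}\alpha$.

*Proof.* Suppose $\Gamma\nvdash\alpha$. Take an MCS $w_0$ that includes $\Gamma$ and omits $\alpha$, and take $X$ as in Lemma 4.3. By the Truth Lemma, $w_0$ satisfies $\Gamma$ but not $\alpha$ in the $\mathbf{SCP1}$ model $\mathfrak M(\mathscr L,X)$. ∎

### 4.3 Decidability

**Theorem 4.5.** Every non-theorem $\alpha$ of $\mathbf{SCP1}$ with $n$ subformulas fails at a normal world of an $\mathbf{SCP1}$ model with at most $2^{5n}+1$ worlds. Theoremhood in $\mathbf{SCP1}$ is decidable.

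*Proof.* Take $w_0$ and $X$ as in Theorem 4.4, with $\Gamma=\varnothing$. By Lemmas 3.8 and 4.3, $\mathfrak M(\Sigma_\alpha,X_{\Sigma_\alpha})$ is the required model.

Given soundness, the procedure of Theorem 3.11 therefore decides $\mathbf{SCP1}$ once we discard every $N$ for which (rl) or (ne) fails. Both conditions can be tested. The first concerns a finite relation. By Lemma 3.9, the second can fail only for the finitely many antecedents of conditionals in $\Sigma_\alpha$. ∎

## 5 Application

The construction also produces concrete models with little checking. Let $p,q$ be atoms, let $\theta=\neg(q\to q)$, and put
$$\Sigma=\{p,q,\Box_Mq,\theta\},\qquad a=\{p,q,\Box_Mq\},\qquad b=\varnothing.$$
In $\mathfrak M(\Sigma,\{a,b\})$, the relation $R_L$ is universal and $R_M$ is the identity. Since $\Sigma$ contains no conditional, Lemma 3.9 shows that this is an $\mathbf{SCP1}$ model. At $a$, the atom $q$ is metaphysically necessary, and the three kinds of antecedent distinguished in [6] behave as follows.

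**Case 1: A metaphysically possible antecedent.** Here $f(a,p)=\{a\}$, so $p>q$ is true.

**Case 2: An antecedent that is only logically possible.** Here $f(a,\neg q)=\{b\}$. So $\neg q>q$ is false, while $\neg q>(q\to q)$ is true.

**Case 3: A logically impossible antecedent.** Here $f(a,\theta)$ contains the non-normal world $\{\theta\}$, so even $\theta>(q\to q)$ is false.

## 6 Conclusion

Strong completeness, the finite model property and decidability for $\mathbf{SCP}$ and $\mathbf{SCP1}$ all come from one truth lemma with two parameters. The closed set $\Sigma$ determines whether the model is finite, and the full family $X$ determines which system it serves. The decision procedures above are exhaustive searches, and we make no claim that they are optimal.
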